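# Randomized Gossiping with Iterated Effective Resistance Weights: Worst-Case Slowdown and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective resistance (ER) gossiping activates each edge of a network at a rate proportional to its effective resistance. These rates define a new electrical network, so the step can be repeated by multiplying each rate by the resistance of its edge in the current network. We show that repetition can turn a nearly optimal gossiping algorithm into a nearly worst possible one. On a connected unweighted graph with $n$ nodes, the relaxation time (inverse spectral gap) after any positive number of rounds lies between $n-1$ and $n^3$. For every $\delta\in(0,1/2)$ we find a constant $k_0$ such that, for all large $n$ and all $k_0\le K\le n^{1/2-\delta}$, some graph has relaxation time at least $n^{3-\delta}/k^2$ in every round $k$ from $k_0$ to $K$. On the same graph, uniform gossiping, ordinary ER gossiping and the limit of the iteration all have relaxation time at most $n^{1+\delta}K^2$. The iteration is the multiplicative algorithm for D-optimal design, so this also gives a polynomial lower bound for the individual iterates of that algorithm, whose running average is known to need only logarithmically many rounds. Finally, $n\log n$ rounds always bring the relaxation time within a constant factor of its limit, and $\Omega(n)$ rounds can be necessary.

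**Keywords:** randomized gossiping, effective resistance, spectral gap, D-optimal design, Lewis weights

## 1 Introduction

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph on $n\ge3$ nodes, and regard a vector $w$ of edge weights as conductances. The effective resistance $R_e(w)$ of an edge $e$ is the voltage needed to drive a unit current between its endpoints. A large value marks a bottleneck. Aybat and Gürbüzbalaban [1] therefore proposed to run randomized gossiping with each edge activated in proportion to its resistance in the unweighted graph. Can, Soori, Aybat, Mehri Dehnavi and Gürbüzbalaban [2] proved that this saves a factor $\Theta(n)$ over uniform gossiping on barbell graphs.

The reweighted network has resistances of its own, and it may have bottlenecks of its own. This suggests applying the correction repeatedly:

$$w^0_e=1,\qquad w_e^{t+1}=w_e^t\,R_e(w^t),\qquad e\in\mathcal E. \tag{1}$$

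Gossiping with $w^1$ is the method of [1, 2]. Each later round speeds up the edges whose current resistance exceeds the weighted average, and slows down those below it. We ask whether the later rounds preserve what the first one gains.

There are reasons to expect that they do. From $t=1$ on, the total weight is constant and the product of the nonzero Laplacian eigenvalues never decreases. Moreover, the iteration converges to weights under which no edge has resistance above one.

**Contributions.** First, we answer the question negatively, by nearly the largest possible margin (Result 1). For any fixed $\delta>0$, there are graphs whose relaxation time is at most $n^{1+\delta}$ after one round and at least $n^{3-\delta}$ after a constant number of rounds. It stays that large for polynomially many rounds, and returns to at most $n^{1+\delta}$ in the limit. Neither the exponent 1 nor the exponent 3 can be improved. The proof builds unweighted graphs that act under (1) as switches, turning off at prescribed rounds whatever network surrounds them.

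Second, we determine up to a logarithmic factor how many rounds the relaxation time needs to settle in the worst case (Result 2). We also record what a known averaging technique guarantees for gossiping (Result 3).

**Related work.** Iteration (1) is the multiplicative algorithm for D-optimal design [4, 5], applied to the incidence vectors of the edges. Its monotonicity and convergence are classical; see [6]. Its limit is described by the Kiefer–Wolfowitz theorem [7], and is also called the vector of $\ell_\infty$ Lewis weights. Suliman and Weinstein [8] study these weights on graphs. Rates of order $1/t$ for the log-determinant objective are known; see Zhao [9] and the framework of Chu and Li [10]. The upper bound in Result 2 is an argument of this standard kind.

The closest work is that of Cohen, Cousins, Lee and Yang [11]. In our language, they show that the *average* of $O(\log n)$ iterates gives every edge resistance $O(1)$. Result 3 follows from their argument. Li et al. [12] study the cost of averaging at high accuracy and give algorithms that avoid it. Padmanabhan [13] analyzes a fixed-point iteration for $\ell_p$ Lewis weights with finite $p$. Result 1 shows that averaging cannot simply be dropped from [11], even on unweighted graphs and at constant accuracy. We know of no earlier lower bound of this kind.

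**Outline.** Section 2 collects background and Section 3 states the results. Section 4 proves them, and Section 5 concludes. The switches are constructed in Appendices A and B.

**Notation.** We write $d_i$ for the degree of node $i$, $\mathcal D$ for the diameter, and $|w|=\sum_e w_e$. The weighted Laplacian is $\mathcal L_w$, its second smallest eigenvalue is $\lambda_2(w)$, and its quadratic form is the energy $Q_w(f)=\sum_{ij\in\mathcal E}w_{ij}(f(i)-f(j))^2$. We put $V(f)=\min_{c}\sum_i(f(i)-c)^2$, so that $\lambda_2(w)=\min Q_w(f)/V(f)$ over nonconstant $f$. Constants in $O,\Omega,\Theta$ are absolute unless a subscript indicates otherwise.

## 2 Preliminaries

### 2.1 Randomized gossiping

In one step of gossiping with weights $w$, an edge $e$ is chosen with probability $w_e/|w|$ and its endpoints average their values. The expected iteration matrix is $I-\mathcal L_w/(2|w|)$. Its inverse spectral gap

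$$\tau(w)=2|w|/\lambda_2(w)$$

is the *relaxation time*. By [3, Theorem 3], the $\varepsilon$-averaging time lies between $0.5$ and $3$ times $\log\varepsilon/\log(1-1/\tau(w))$, so it is $\Theta(\tau(w)\log(1/\varepsilon))$. We state all results in terms of $\tau$.

Uniform gossiping has weights $w^u_{ij}=1/d_i+1/d_j$, with $|w^u|=n$. We write $\tau_u=\tau(w^u)$, $\tau_t=\tau(w^t)$ and $\tau_\infty=\lim_t\tau_t$.

### 2.2 Iterated ER weights

We use standard facts on electrical networks [14]. Effective resistance is a metric, and it satisfies the Dirichlet principle

$$1/R_{ij}(w)=\min\{Q_w(f):f(i)-f(j)=1\}. \tag{2}$$

In particular, deleting edges cannot decrease it.

Let $Z(w)$ be the sum over spanning trees of the product of their edge weights. Kirchhoff's formula gives $R_e=\partial\log Z/\partial w_e$. Thus $w^{t+1}_e$ is the probability that $e$ belongs to a spanning tree drawn in proportion to its weight under $w^t$. For $t\ge1$ it follows that $0<w_e^t\le1$ and $|w^t|=n-1$. Also, bridges have weight one, and the edges at any node have total weight at least one.

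If $\rho$ is the resistance under $w^t$ between the endpoints of $e$ in $\mathcal G-e$, then $w_e^{t+1}=w_e^t\rho/(1+w_e^t\rho)$. Hence

$$\tfrac12\min\{1,w^t_e\rho\}\le w^{t+1}_e\le w^t_e\rho. \tag{3}$$

**Lemma 1.** *For every $t\ge1$ we have $n-1\le\tau_t\le n^3$. Moreover, $\tau_1\le2\tau_u$.*

*Proof.* The trace of $\mathcal L_w$ is $2|w|$, which gives the lower bound. The unweighted energy of $f$ on any spanning tree is at least $(\max f-\min f)^2/n\ge4V(f)/n^2$. Since $Q_{w^t}$ is an average of such energies, $\lambda_2(w^t)\ge4/n^2$. Finally, indicator functions in (2) give $w^1_{ij}\ge1/\min(d_i,d_j)\ge w^u_{ij}/2$. ∎

## 3 Main Results

By Lemma 1, the first round never loses more than a factor of two against uniform gossiping. Later rounds can cross almost the whole range that the lemma allows.

**Result 1.** *For every $\delta\in(0,1/2)$ there are $k_0$ and $n_0$ with the following property. Whenever $n\ge n_0$ and $k_0\le K\le n^{1/2-\delta}$, there is a connected simple graph on $n$ nodes such that*

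$$\tau_k\ge\frac{n^{3-\delta}}{k^2}\quad\text{and}\quad\max_{e\in\mathcal E}R_e(w^k)\ge\frac{n^{1-\delta}}{k^2}\qquad\text{for every }k_0\le k\le K,$$

*while $\tau_u$, $\tau_1$ and $\tau_\infty$ are all at most $n^{1+\delta}K^2$.*

**Remark 2.** For $\delta\le1/4$ and $K=n^\delta$, the relaxation time moves from at most $n^{1+3\delta}$ to at least $n^{3-3\delta}$ and back. For $K=n^{1/2-\delta}$, every round from $k_0$ to $K$ is slower than uniform gossiping, the first round and the limit, by a factor of at least $n^{2\delta}$.

The next result bounds how long such behavior can last.

**Result 2.** *On every connected simple graph, $w^k$ converges. For $k\ge n\log n$,*

$$\tau_\infty/8\le\tau_k\le8\tau_\infty\qquad\text{and}\qquad\max_eR_e(w^k)\le8.$$

*Conversely, for every $C$ there is $c>0$ such that, for infinitely many $n$, some $n$-node graph has $\tau_\infty\ge C\tau_k$ for all $1\le k\le cn$.*

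The running average behaves much better than the individual iterates. The resistance bound below is due to [11].

**Result 3.** *On every connected simple graph, $\bar w^k=(w^1+\dots+w^k)/k$ satisfies*

$$\max_eR_e(\bar w^k)\le n^{1/k}\qquad\text{and}\qquad\tau(\bar w^k)\le\min\{k\tau_1,\ \mathcal Dn^{2+1/k}\}.$$

## 4 Proofs of Main Results

### 4.1 Proof of Result 1 via timed switches

Our graph is a long path with shortcuts at several length scales. A shortcut loses weight while other routes keep its endpoints at small resistance, and it needs time to recover once those routes disappear. We let each scale suppress the next longer one, and we turn the scales off from longest to shortest. For a while, only the path conducts.

**Definition 3.** A *module* is a connected subgraph with two distinguished nodes, its *terminals*, such that no outside edge meets any of its other (*interior*) nodes. Its resistance in round $t$ is the resistance between its terminals using only its own edges. The weights $w^t$ are always computed in the whole graph.

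The rest of the graph acts on a module as a single conductance $c\ge0$ between the terminals. By induction on $t$, every automorphism of a module that preserves its set of terminals therefore preserves $w^t$.

We call a module that is a two-edge path a *resistor*. Its two weights are equal and lie in $[1/2,1]$, so its resistance lies in $[2,4]$ in every round.

The following proposition is proved in Appendix A.

**Proposition 4 (Switches).** *There is an absolute constant $C_0$ with the following property. Let $N$ be a sufficiently large integer, let $T\ge24$ be an integer, and put $\omega=C_0(1+T/\log N)$. There is a simple graph on $O(T^2N^{70})$ nodes with a left terminal of degree $N^4$ and a nonadjacent right terminal of degree $N^3$. Call the edges at the right terminal* valves. *Whenever this graph occurs as a module, the following hold.*

1. *For $T/2\le t\le T-\omega$, its resistance is $O(N^{-2})$.*
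2. *For $t\ge T+\omega$, every valve $e$ satisfies $w_e^{t+1}\le(12/N+\rho_t)w_e^t$. Here $\rho_t$ is the resistance between the terminals using only edges outside the module.*
3. *For $t\ge T+\omega+5$, the valves have total weight at most $3$.*
4. *Under $w^u$ and under every $w^t$, each interior node is within resistance $N^{O(1)}$ of the left terminal, using only edges of the module.*

**The construction for one range of rounds.** Fix an integer $J\ge3$, and let $k$ and $m$ be integers such that $k$ and $m/k^2$ are sufficiently large in terms of $J$. Put

$$N=\big\lfloor(m/k^2)^{1/(J+70)}\big\rfloor,\qquad\ell=N^J,\qquad b_i=\tfrac k2(16J)^{i-J}\quad(0\le i\le J).$$

Then $b_0=\eta k$, where $\eta>0$ depends only on $J$. Since $k$ and $N$ are large, we may assume

$$b_0\ge8+C_0(1+k/\log N). \tag{4}$$

The graph $\mathcal H(m,k)$ has *backbone* nodes $v_0,\dots,v_\ell$ and the following parts.

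- **Links of level 0.** Consecutive backbone nodes are joined by $N^2$ resistors in parallel.
- **Links of level $i$, for $1\le i<J$.** Each pair $v_{jN^i},v_{(j+1)N^i}$ is joined by a switch with parameter $T_i=\lfloor k-b_i\rfloor$ and left terminal $v_{jN^i}$.
- **Spokes.** There is an edge $v_0v_j$ for each $1\le j\le\ell$.
- **Stars.** For each $j\ge1$, the center of a new star is joined to $v_j$ by one edge.

The backbone and links use $O(k^2N^{J+69})$ nodes, which is at most $m/2$. We choose the star sizes as equal as possible so that there are exactly $m$ nodes. Each star then has $\Theta(m/\ell)=\Theta(k^2N^{70})$ nodes.

In the next two propositions, $\mathcal H=\mathcal H(m,k)$ lies in a connected graph $\mathcal G$ and meets the rest of it only at $v_0$.

We *extend* a function from the backbone to $\mathcal G$ as follows. Interior nodes of a link take the value at its left end, each star takes the value at its backbone node, and nodes outside $\mathcal H$ take the value at $v_0$. Only valves, spokes and one edge of each level-0 resistor contribute to the energy of an extension.

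**Proposition 5.** *Let $f$ be the extension of $f(v_j)=j/\ell$. Then $V(f)=\Omega(m)$, and $Q_{w^t}(f)\le2N^{2-J}$ for $k\le t\le(1+\eta)k$.*

*Proof.* The stars contain $\Omega(m)$ nodes with $f\le1/3$ and $\Omega(m)$ nodes with $f\ge2/3$. This gives the first claim.

By (4) and Proposition 4(1), a link of level $i$ has resistance $O(N^{-2})$ in all rounds in $[k/2,\,k-2b_i]$. For level 0 this holds in every round. Also, Proposition 4(2) applies to level $i\ge1$ from round $k-b_i/2$ on.

For $1\le i\le J$, consider the rounds in

$$I_i=[k-b_i/2,\ k-2b_{i-1}].$$

If $i<J$, the terminals of a level-$i$ switch are joined by $N$ links of level $i-1$. During $I_i$ these have total resistance $O(1/N)$. Each round in $I_i$ therefore multiplies the weight of each level-$i$ valve by at most $N^{-1/2}$.

During $I_J$, links of all levels have resistance $O(N^{-2})$. Every backbone node can be reached from $v_0$ with at most $N$ links per level, so every spoke has resistance $O(J/N)$. Each round in $I_J$ therefore multiplies its weight by at most $N^{-1/2}$.

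Treat the spokes as the valves of level $J$, and put $b=b_{i-1}$. The interval $I_i$ contains at least $(8J-3)b$ rounds. At most $3b$ further updates occur before round $t\le k+b_0$ is reached. Because of the level-0 links, each of these multiplies the weight of a level-$i$ valve by at most $12/N+4N^{J-2}\le N^J$. Weights never exceed one, so in round $t$ the weight of such a valve is at most

$$N^{-(4J-3/2)b+3Jb}\le N^{-Jb/2}\le N^{-4J}.$$

There are at most $3N^{J+2}$ valves and spokes, so together they contribute at most $N^{2-J}$ to the energy. The level-0 links contribute at most $\ell N^2/\ell^2=N^{2-J}$. ∎

**Proposition 6.** *Let $w$ be $w^u$, or $w^1$, or an iterate $w^t$ with $t\ge2k$ and $\max_eR_e(w^t)\le8$. Then every $f$ with $f(v_0)=0$ satisfies*

$$\sum_{x\in\mathcal H}f(x)^2\le k^2N^{C_1}Q^{\mathcal H}_w(f),$$

*where $Q_w^{\mathcal H}$ is the energy on the edges of $\mathcal H$ and $C_1$ is an absolute constant.*

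*Proof.* Divide $v_1,\dots,v_\ell$ into *windows* $\{v_j:pN^3<j\le(p+1)N^3\}$. We first show that each window has a spoke of weight at least $N^{-5}$.

For $w^u$ and $w^1$, the spoke at $v_j$ has weight at least $1/d_{v_j}\ge N^{-5}$.

In the remaining case, fix a window and set

$$g(v_j)=\min\big\{1,\ 3N^{-3}\operatorname{dist}\big(j,\{pN^3,(p+1)N^3\}\big)\big\}$$

on it. Set $g=0$ on the rest of the backbone, and extend $g$. Links of level at least 3 contribute nothing to its energy, since $g$ vanishes at their ends. Level 0 contributes at most $9/N$. By Proposition 4(3), level $i\in\{1,2\}$ contributes at most $27N^{i-3}$. On the other hand, $g$ changes by one across the spoke to the middle of the window, so $Q_w(g)\ge1/8$ by (2). The $N^3$ spokes of the window thus have total weight at least $1/8-O(1/N)$, which proves the claim.

It follows that each node of a window is within resistance $N^{O(1)}$ of $v_0$, using only that window's spokes and level-0 links. These edge sets are disjoint for different windows. By (2),

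$$\sum_jf(v_j)^2\le N^{O(1)}Q_w^{\mathcal H}(f). \tag{5}$$

Let $\mathcal H_j$ consist of $v_j$, its star with the attaching edge, and the links with left end $v_j$. These subgraphs are edge-disjoint and have at most $k^2N^{O(1)}$ nodes each. Every node $x$ of $\mathcal H_j$ off the backbone is within resistance $N^{O(1)}$ of $v_j$ inside $\mathcal H_j$. For switches this is Proposition 4(4). For stars and resistors it holds because the relevant edges have weight at least $N^{-5}$. Hence

$$f(x)^2\le2f(v_j)^2+N^{O(1)}Q_w^{\mathcal H_j}(f).$$

Sum over $x$ and use (5). The exponents are absolute because $N$ is large enough to absorb all factors depending on $J$. ∎

We now prove Result 1, using the upper bounds of Result 2, which are proved independently in Section 4.2.

Take $J=\lceil(100+C_1)/\delta\rceil$, and choose $k_0$ large enough for the construction. Put $k_{j+1}=\lfloor(1+\eta)k_j\rfloor+1$, and let $k_0,\dots,k_{p-1}$ be the terms that do not exceed $K$. Then $p=O_\delta(\log n)$, and the intervals $[k_j,(1+\eta)k_j]$ cover all integers in $[k_0,K]$.

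Choose integers $m_j\ge n/p$ with $\sum_j(m_j-1)=n-1$. Since $m_j/k_j^2\ge n^{2\delta}/p$, all the graphs $\mathcal H(m_j,k_j)$ exist once $n$ is large. Let $\mathcal G$ be obtained by identifying their nodes $v_0$.

Given $k\in[k_0,K]$, choose $j$ with $k_j\le k\le(1+\eta)k_j$. The parameter $N$ of the $j$-th graph satisfies

$$N^{J-2}\ge2^{-J}\,\frac{n}{pk^2}\,n^{-72/J}.$$

Proposition 5 gives $\tau_k=\Omega(nm_jN^{J-2})$. Together with (2), it also gives $R_{v_0v_\ell}(w^k)\ge N^{J-2}/2$. Since $72/J<\delta$, both lower bounds follow for large $n$.

Now let $w$ be $w^u$, $w^1$, or $w^t$ with $t\ge n\log n$. Proposition 6 applies to each of the $p$ graphs, in the last case by Result 2. Subtracting $f(v_0)$ from an arbitrary $f$ and summing over these graphs gives $V(f)\le K^2n^{C_1/J}Q_w(f)$. Therefore

$$\tau(w)\le2n^{1+C_1/J}K^2\le n^{1+\delta}K^2.$$

Letting $t\to\infty$ gives the same bound for $\tau_\infty$. ∎

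### 4.2 Proof of Result 2 via the spanning tree polynomial

For $t\ge1$, Jensen's inequality for the random spanning tree with weights $w^t$ gives

$$\log\frac{Z(w^{t+1})}{Z(w^t)}\ge\sum_ew_e^{t+1}\log\frac{w^{t+1}_e}{w^t_e}\ge0.$$

The last inequality holds because the two vectors have the same total.

Let $w^*$ maximize $Z$ over nonnegative weights of total $n-1$. The optimality conditions, together with $\sum_ew_e^*R_e(w^*)=n-1$, give $R_e(w^*)\le1$, with equality when $w_e^*>0$. The quantity $\Delta_t=\log(Z(w^*)/Z(w^t))$ is nonnegative and nonincreasing for $t\ge1$.

Work on the space orthogonal to the constant vectors. Let $z_e$ be $\mathcal L_{w^*}^{-1/2}$ applied to the incidence vector of $e$, and let $X_t=\mathcal L_{w^*}^{-1/2}\mathcal L_{w^t}\mathcal L_{w^*}^{-1/2}$. Then $\sum_ew_e^*z_ez_e^\top=I$, and $z_e$ is a unit vector when $w_e^*>0$. Concavity of the logarithm and the matrix-tree theorem give

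$$\sum_ew_e^*\log R_e(w^t)=\sum_ew_e^*\log(z_e^\top X_t^{-1}z_e)\ge-\operatorname{tr}\log X_t=\Delta_t.$$

Sum over $1\le t\le k$, and use $w_e^1\ge1/n$ and $w_e^{k+1}\le1$:

$$k\Delta_k\le\sum_ew_e^*\log(w_e^{k+1}/w_e^1)\le n\log n.$$

Since $\operatorname{tr}X_k=\sum_ew_e^kR_e(w^*)\le n-1$, the eigenvalues $\xi_i$ of $X_k$ satisfy

$$\sum_i(\xi_i-1-\log\xi_i)\le\Delta_k\le\frac{n\log n}{k}.$$

Thus $X_k\to I$ and $w^k\to w^*$. For $k\ge n\log n$, every $\xi_i$ lies in $[1/8,8]$, which proves both upper bounds.

For the converse, take the block of Lemma 7 in Appendix B, with $s$ large and $\gamma=1-1/\kappa$ for an integer $\kappa\ge2$. Attach $Ms$ leaves to each of its terminals $a,b$. Then $n=\Theta(\kappa s^3)$.

In the limit, the block has conductance $\Theta(\kappa)$. Consider the function equal to $0$ at $a$ and its leaves, $1$ at $b$ and its leaves, and $1/2$ elsewhere. It shows that $\lambda_2(w^*)=O(s^{-3})$.

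For $1\le k\le\kappa$ we have $\gamma^k\ge1/4$. The block then has conductance $\Theta(\kappa s)$, and $\alpha_k=\Theta(1/s)$. Let $f(a)=0$ and $Q=Q_{w^k}(f)$. We bound $\sum_xf(x)^2$ in three parts.

- The node $b$ and the leaves contribute $O(Q+nf(b)^2)=O(s^2Q)$.
- The line nodes contribute at most $Q/\alpha_k=O(sQ)$.
- Each of the $s^2$ cells is within resistance $O(1)$ of $a$, so the cells contribute $O(s^2Q)$.

Hence $\lambda_2(w^k)=\Omega(s^{-2})$, and $\tau_\infty/\tau_k=\Omega(s)$ for all $1\le k\le\kappa=\Theta(n/s^3)$. Fix $s$ large in terms of $C$ and let $\kappa\to\infty$. ∎

### 4.3 Proof of Result 3 via concavity

We follow [11]. By (2), $1/R_e(w)$ is concave in $w$. The arithmetic–geometric mean inequality then gives

$$R_e(\bar w^k)\le\Big(\prod_{t=1}^kR_e(w^t)\Big)^{1/k}=(w_e^{k+1}/w_e^1)^{1/k}\le n^{1/k}.$$

Any two nodes are therefore within resistance $\mathcal Dn^{1/k}$. This gives $V(f)\le\frac n4\mathcal Dn^{1/k}Q_{\bar w^k}(f)$, and hence $\tau(\bar w^k)\le\mathcal Dn^{2+1/k}$. The other bound follows from $\bar w^k\ge w^1/k$. ∎

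## 5 Conclusions

One round of ER reweighting is never much worse than uniform gossiping, but a constant number of further rounds can cost a factor $n^{2-\delta}$. Monotone progress in the determinant does not protect the spectral gap. When several rounds are used, averaging them limits the loss relative to the first round to a factor $k$.

Our examples are asymptotic worst cases, and the constants $k_0$ and $n_0$ are very large. We have not determined the worst slowdown for a given small number of rounds, such as two. We also leave open the last round at which an edge can have polynomially large resistance, which our results place between $n^{1/2-o(1)}$ and $n\log n$.

## Appendix A: Proof of Proposition 4

Put $s=N^{32}$ and $h=T/8$. We start from the *fader* of Corollary 8 in Appendix B, a module whose resistance rises to order one over $h$ rounds.

- A *timer* consists of $N^2$ faders in series, together with one edge, the *trigger*, joining the two ends.
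- An *arm* consists of a resistor, a timer and the mirror image of that timer, in series and in this order.
- A *gate* consists of $N$ arms in parallel.
- The *switch* consists of $N^3$ parallel branches. Each branch is a gate, starting at the left terminal, followed by a valve.

This graph is simple and has the stated terminal degrees. It has $O(N^6h^2s^2)=O(T^2N^{70})$ nodes.

**The timer.** Let $r_t$ be the resistance of its chain of faders, and put $\sigma_t=2-32\max\{0,1-t/h\}$. By Corollary 8, $r_t=O(N^2)$ for all $t$, and

$$\log_Nr_t=\sigma_t+O(1/\log N)\quad(t\ge1),\qquad\log_Nr_0=\sigma_0+O(1).$$

The sequence $S_t=\sum_{j<t}\sigma_j$ is convex, with $S_0=0$ and $S_t=2(t-T)+O(1)$ for $t\ge h$.

Let $x_t$ be the weight of the trigger. The timer has resistance $r_t/(1+x_tr_t)$, and by symmetry so does its mirror image. Every route outside the timer between its ends passes through the mirror image. The rest of the graph therefore lowers the resistance across the trigger by a factor of at most two, and

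$$\tfrac14\min\{1,x_tr_t\}\le x_{t+1}\le x_tr_t. \tag{6}$$

Write $E=1+T/\log N$. The upper bound in (6) gives $\log_Nx_t\le S_t+O(E)$ for $t\le T$. If $C_0$ is large enough, then $x_t\le N^{-2}$ for $h\le t\le T-\omega$. In these rounds the timer has resistance $\Theta(N^2)$.

For a lower bound, let $j\le T$ be the last round with $x_j\ge1/4$. It exists because $x_0=1$. By (6), $x_{t+1}\ge x_tr_t/4$ for $j\le t<T$. Convexity gives $S_j\le\max\{S_0,S_T\}=O(1)$, so

$$\log_Nx_T\ge S_T-S_j-O(E)\ge-O(E).$$

For $t\ge T$ we have $r_t=\Theta(N^2)$, and thus $x_{t+1}\ge\min\{1/4,Nx_t\}$. If $C_0$ is large enough, then $x_t\ge1/4$ for all $t\ge T+\omega$. In these rounds the timer has resistance at most $4$.

**The gate.** These bounds show that its resistance $q_t$ satisfies

$$q_t\ge2/N\ \ (t\ge0),\qquad q_t=\Theta(N)\ \ (h\le t\le T-\omega),\qquad q_t\le12/N\ \ (t\ge T+\omega). \tag{7}$$

**The switch.** By symmetry, all valves have the same weight $y_t$. Every other route between the endpoints of a valve passes through its gate. Hence (3) gives $y_{t+1}\ge\frac12\min\{1,y_tq_t\}$.

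The first bound in (7) now yields $y_{\lceil h\rceil}\ge N^{-\lceil h\rceil}$. The second yields $y_{t+1}\ge\min\{1/2,\sqrt N\,y_t\}$ for $h\le t\le T-\omega$. Since $3\lceil h\rceil\le T/2$, we get $y_t\ge1/2$ for $T/2\le t\le T-\omega$. Each of the $N^3$ branches then has resistance $O(N)$, which proves part 1.

For part 2, apply (3) to the route through the valve's gate and the graph outside the switch, and use the last bound in (7).

For part 3, use instead the route through the gate and the other branches. For $t\ge T+\omega$,

$$y_{t+1}\le y_t\Big(q_t+\frac{q_t+1/y_t}{N^3-1}\Big)\le\frac{24}{N}y_t+\frac2{N^3}.$$

For large $N$, four such rounds bring $N^3y_t$ below $3$, and it stays there.

For part 4, every interior node is joined to the left terminal through one resistor and at most $2N^2$ faders. By Corollary 8, its resistance to that terminal is $O(N^2+s^2)$ in every round. Each edge used has an endpoint of degree at most $s+2$. On these edges $w^u\ge w^0/(s+2)$, so the claim for $w^u$ follows from the case $t=0$. ∎

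## Appendix B: Supporting Results

Let $s$ be a sufficiently large integer and let $s^{-1/2}\le\gamma<1$. Put

$$\kappa=\frac1{1-\gamma},\qquad\mu=\lceil\kappa\gamma s/2\rceil,\qquad M=2s\mu.$$

A *block* has two terminals $a,b$, an $s\times s$ array of nodes called *cells*, and $M$ *line nodes*. Each row and each column of the array has $\mu$ line nodes. A line node is adjacent to the $s$ cells of its row or column and to both terminals. There are no other edges.

When a block occurs as a module, symmetry shows that all $2M$ terminal edges have a common weight $\alpha_t$, and all cell edges have a common weight $\beta_t$.

**Lemma 7.** *Whenever a block occurs as a module, its conductance in round $t$ is $M\alpha_t/2$, and*

$$M\alpha_t=\Theta\big(\kappa(1+s\gamma^t)\big)\qquad(t\ge1).$$

*For all $t\ge0$, each cell is within resistance $1+1/(2\mu\alpha_t)$ of either terminal inside the block.*

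*Proof.* The function equal to $0$ at $a$, $1$ at $b$ and $1/2$ elsewhere is harmonic at the interior nodes. This gives the conductance. A cell is joined to either terminal by $2\mu$ disjoint two-edge paths, and $2\mu\beta_t\ge1$. This gives the last claim.

It remains to follow $A_t=2M\alpha_t$. Fix a round, drop the index $t$, and replace the rest of the graph by a conductance $c$ between the terminals. The spanning tree polynomial of this network equals $M\alpha/2+c$ times that of the block with its terminals identified.

Let $B$ be the $M\times s^2$ adjacency matrix between line nodes and cells. Then $B^\top B=\mu(I\otimes\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf 1^\top\otimes I)$. Its nonzero eigenvalues are $2\mu s$, once, and $\mu s$, with multiplicity $2s-2$. Ground the identified terminals and eliminate the cells. The matrix-tree theorem gives

$$\begin{aligned}Z&=\Big(\frac{M\alpha}2+c\Big)(2\mu\beta)^{s^2}\det\Big((2\alpha+s\beta)I-\frac\beta{2\mu}BB^\top\Big)\\&=\Big(\frac{M\alpha}2+c\Big)(2\mu\beta)^{s^2}\,2\alpha\,\Big(2\alpha+\frac{s\beta}2\Big)^{2s-2}(2\alpha+s\beta)^{M-2s+1}.\end{aligned}$$

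Put $\theta=M\alpha/(M\alpha+2c)\in[0,1]$. Let $\pi_t=2\alpha/(2\alpha+s\beta)$, the share of the block's weight that lies on terminal edges. By Kirchhoff's formula, the total weight of the block in the next round is

$$(\alpha\partial_\alpha+\beta\partial_\beta)\log Z=M+s^2+\theta, \tag{8}$$

and the total weight of its terminal edges is

$$A_{t+1}=\alpha\partial_\alpha\log Z=\theta+1+(2s-2)\frac{2\pi_t}{1+\pi_t}+(M-2s+1)\pi_t.$$

Thus, whatever the value of $c$,

$$1+(M-1)\pi_t\le A_{t+1}\le2+(M+2s)\pi_t. \tag{9}$$

We have $\kappa\gamma s^2\le M\le\kappa\gamma s^2+2s$ and $\pi_0=2/(s+2)$, so $A_1=\Theta(\kappa\gamma s)$. For $t\ge1$, (8) and the identity $\kappa\gamma+1=\kappa$ place the total weight of the block in $[\kappa s^2,\kappa s^2+3s]$. Hence (9) implies

$$1+\gamma_-A_t\le A_{t+1}\le2+\gamma_+A_t,\qquad\gamma_\pm=\gamma\pm\frac{4(1-\gamma)}s.$$

Here $1-\gamma_\pm=\Theta(1/\kappa)$. Since $\gamma\ge s^{-1/2}$ and $1-\gamma\le\log(1/\gamma)$, we also have $\gamma_\pm=\gamma^{1+O(s^{-1/2})}$. Solving the two linear recursions, and using $A_1=\Omega(\kappa)$, gives

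$$\Omega\big(\kappa(1+s\gamma_-^t)\big)\le A_t\le O\big(\kappa(1+s\gamma_+^t)\big).$$

If $\gamma^t\ge s^{-2}$, then $\gamma_\pm^t=\Theta(\gamma^t)$. Otherwise $s\gamma^t$ and $s\gamma_\pm^t$ are all at most one. In both cases $A_t=\Theta(\kappa(1+s\gamma^t))$. ∎

**Corollary 8 (Faders).** *Let $s$ be a sufficiently large integer and let $h\ge2$. There is a simple graph with two nonadjacent terminals and $O(h^2s^2)$ nodes that has the following properties whenever it occurs as a module.*

1. *Its resistance is $\Theta(\min\{1,s^{t/h-1}\})$ in each round $t\ge1$. In round $0$ it lies between $\Omega(s^{-2})$ and $O(1)$.*
2. *In every round, each of its nodes is within resistance $O(s^2)$ of either terminal inside the module.*
3. *Each of its edges has an endpoint of degree $s+2$.*

*Proof.* Take $\gamma=s^{-1/h}$, so that $\kappa\le1+h/\log s\le2h$. Join $\lceil\kappa\rceil$ blocks in series. Each block has $O(\kappa s^2)$ nodes, which gives the size. Part 1 follows from Lemma 7, with resistance $2\lceil\kappa\rceil/M=\Theta(1/(\gamma s^2))$ in round $0$. The same lemma gives $\alpha_t=\Omega(\kappa/M)=\Omega(s^{-2})$, which implies part 2. Part 3 holds because every edge meets a line node. ∎
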